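\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\absco}{absco}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\textbf{Dimension--Free Estimates of the Peak Effect in Robustly Stable Discrete Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete linear system that switches arbitrarily among finitely many real matrices is considered. It is assumed to remain stable when each matrix receives an arbitrary time--independent error of operator norm less than $r$. We prove that its overshooting is then at most $\exp(C\ln^2(2/r))$, where $C$ does not depend on the dimension, the number of matrices or the norm. Thus robustness to constant errors implies robustness to time--varying errors, uniformly in the dimension. The proof makes an auxiliary family, which records the switching sequence, quasi--controllable. For one matrix the overshooting is at most $2/r$. We show that no such reciprocal law holds for pairs: for every $\alpha<3/2$ there are pairs of a fixed size, with arbitrarily small stability radius $r$, whose overshooting exceeds $r^{-\alpha}$.
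\end{abstract}

\section*{Introduction}

A stable control system may pass through states far larger than its initial state before it settles. This is the peak effect \cite{Izm}. For a system with several regimes,
\begin{equation}\label{sys}
x(n+1)=A(n)x(n),\qquad A(n)\in\F=\{A_1,\dots,A_M\},\quad x(n)\in\R^N,
\end{equation}
it is described by the \emph{overshooting measure} $\chi(\F)$, the supremum of the norms of all finite products of matrices from $\F$, the empty product included. The family is called \emph{stable} (Lyapunov absolutely stable) if $\chi(\F)<\infty$.

Kozyakin and Pokrovskii \cite{KP} proved that a stable quasi--controllable family satisfies $\chi(\F)\le1/\sigma_p(\F)$, where $\sigma_p$ is their quasi--controllability measure; see also \cite{KKP}. They applied this to the behaviour of stability under small changes of the matrices $A_i$. Other a priori bounds use the joint spectral radius $\rho(\F)$ \cite{Bochi,EW}. Recently Colbrook and Stepaniants \cite[Corollary 2.8]{CS} obtained $\chi(\F)\le N(2N^2K/\delta)^{N-1}$ in the Euclidean norm, when $\rho(\F)\le1-\delta$ and $K\ge1$ bounds the norms of the $A_i$.

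The exponential dependence on $N$ in the last bound cannot be avoided. If $A$ is twice the nilpotent Jordan block of order $N$, then $\rho(A)=0$ and $\chi=2^{N-1}$. But this system is fragile: an error of $2^{1-N}$ in a corner entry moves its eigenvalues to the unit circle. For one matrix a large peak always indicates such fragility, as is well known from the theory of pseudospectra and stability radii \cite{HP,TE}. This suggests a question. \emph{Can a switching system of high dimension have an arbitrarily large peak and yet tolerate errors of a fixed size in each of its matrices?}

If the errors may change from step to step, the answer is plainly no. One waits for the peak, and at that moment feeds a small part of it back to the initial direction. An error in the parameters of a regime, however, is the same whenever the regime is used. It acts at many steps before the peak, and its contributions can cancel. Stability radii for errors of this kind were introduced, in continuous time, by Son and Ngoc \cite{SN}, who estimated them by common Lyapunov functions and comparison systems. We know of no earlier estimate of the overshooting by such a radius alone.

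In this paper the question is answered in the negative. If $r$ is the stability radius for constant errors, then
\[
\chi(\F)\le\exp\bigl(C\ln^2(2/r)\bigr)
\]
in every dimension and every norm, with no assumption of quasi--controllability. In a fixed dimension we obtain a power of $1/r$ with an exponent of order $\ln N$. The cancellations just mentioned do occur: in Section~\ref{S3} they are used to construct pairs with $\chi\ge r^{-\alpha}$ for any $\alpha<3/2$. We do not determine the exact growth between these two bounds.

The method starts from the estimate of \cite{KP}. A small perturbation makes any pair of matrices quasi--controllable with products of logarithmic length. Applied to $\F$, this gives a bound that depends on $N$. To remove that dependence we perturb instead the matrices that record the switching sequence, whose size is the duration of the transient.

\section{Expanding pairs of matrices}

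This section introduces a strong form of quasi--controllability that can always be reached by a small perturbation. Matrices here are complex. Throughout the paper $|\cdot|$ denotes the Euclidean norm and the corresponding operator norm, and $C$ denotes absolute positive constants, not always the same.

\subsection{Definition and basic properties}

Fix $d\ge2$. For $1\le k<d$ put
\[
k^+=k+\bigl\lceil\min\{k,d-k\}/9\bigr\rceil .
\]
The sequence $k_0=1$, $k_{s+1}=k_s^+$ reaches $d$ after a number of steps that we denote by $p(d)$. A step multiplies $k$ by at least $10/9$ if $k\le d/2$, and multiplies $d-k$ by at most $8/9$ otherwise. Hence
\begin{equation}\label{pd}
p(d)\le2+\frac{\ln(d/2)}{\ln(10/9)}+\frac{\ln(d/2)}{\ln(9/8)}\le18\ln d .
\end{equation}

\begin{definition}
Let $0<\gamma\le1$ and $X_0=I$. A pair $X_1,X_2$ of $d\times d$ matrices is \emph{$\gamma$--expanding} if, for every subspace $V\subset\CC^d$ of dimension $k$, $1\le k<d$, the map
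\[
T_V:V^3\to\CC^d,\qquad T_V(v_0,v_1,v_2)=X_0v_0+X_1v_1+X_2v_2,
\]
has at least $k^+$ singular values not smaller than $\gamma$.
\end{definition}

This is a metric version of the notion of a dimension expander \cite{LZ}. By the singular value decomposition, we can attach to each such $V$ a subspace $V^+$ of dimension $k^+$ and matrices $Y_0,Y_1,Y_2$ with ranges in $V$ such that
\begin{equation}\label{inv}
u=\sum_{j=0}^2X_jY_ju\quad(u\in V^+),\qquad |Y_j|\le1/\gamma .
\end{equation}

Let $\F_p$ be the set of products of at most $p$ matrices from $\F$. Following \cite{KP}, $\sigma_p(\F)$ is the largest $t$ such that $\absco\F_p(x)$ contains the ball of radius $t$ about $0$ for every unit vector $x$. In this section the norm is Euclidean, and the absolutely convex hull is taken with complex coefficients.

\begin{theorem}\label{Tqc}
Let a family $\F$ of $d\times d$ matrices contain a $\gamma$--expanding pair, and let $p=p(d)$. Then $\sigma_p(\F)\ge(\gamma/3)^p$. If $\F$ is also stable, then $|W|\le(3/\gamma)^p$ for every product $W$ of its matrices.
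\end{theorem}

\begin{proof}
Given a unit vector $x$, put $V_0=\CC x$ and $V_{s+1}=V_s^+$. Write (\ref{inv}) as $u=\frac13\sum X_j(3Y_ju)$. Induction shows that $\absco\F_s(x)$ contains every $u\in V_s$ with $|u|\le(\gamma/3)^s$. Since $V_p=\CC^d$, the first assertion follows.

The second is the estimate of \cite{KP}; we give the argument for complex matrices. Choose a unit vector $x$ with $|Wx|=|W|$. There is $H\in\absco\F_p$ with $HWx=(\gamma/3)^p|W|\,x$. The powers of $HW$ are absolutely convex combinations of products, so they are bounded. Hence $(\gamma/3)^p|W|\le1$.
\end{proof}

The next theorem produces a whole circle of expanding pairs around a given pair. This will allow us to return to the centre by the maximum principle.

\begin{theorem}\label{Tpert}
Let $d\ge2$, $0<\eta\le1/2$, and let $P_1,P_2$ be $d\times d$ matrices with $|P_j|\le1/\eta$. There are matrices $G_1,G_2$ with $|G_j|\le\eta$ such that the pair $P_1+zG_1$, $P_2+zG_2$ is $(\eta/d)^{61}$--expanding for every complex $z$ with $|z|=1$.
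\end{theorem}

The proof is given in the Appendix. It makes quantitative the parameter count by which generic matrices are dimension expanders; see Reineke \cite{Rei} for the sharp algebraic result. Regularization of a single nonnormal matrix by a random perturbation is familiar from \cite{Dav,BKMS}.

\subsection{An example}

Theorems \ref{Tqc} and \ref{Tpert} give a quasi--controllability measure of at least $(\eta/d)^{C\ln d}$. The logarithm in the exponent is necessary.

\begin{ex}\label{Ezero}
Let $\F=\{X_1,X_2\}$, where $|X_j|\le\eta\le1$, and let $m=\lfloor\log_2d\rfloor$. Then $\sigma_p(\F)\le\eta^m$ for all $p$.
\end{ex}

Indeed, fix a unit vector $x$. The set $\F_{m-1}(x)$ has at most $2^m-1<d$ elements, so some unit vector is orthogonal to it. All longer products have norm at most $\eta^m$. Thus the estimate $\chi\le1/\sigma_p$, applied to a family or to its small perturbations, cannot by itself give a bound independent of the dimension.

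\section{Stability radius and the peak effect}

We now state and prove the main theorem. An arbitrary norm $\|\cdot\|$ is fixed on $\R^N$. Matrices and linear functionals carry the induced norms.

\subsection{The a priori estimate}

\begin{definition}
Let $\F=\{A_1,\dots,A_M\}$ be a stable family of real matrices. Its \emph{stability radius} $r(\F)$ is the supremum of those $\varepsilon\ge0$ for which the family $\{A_1+E_1,\dots,A_M+E_M\}$ is stable for all real $E_i$ with $\|E_i\|\le\varepsilon$.
\end{definition}

The choices $E_i=\pm\varepsilon I$ show that $r(\F)\le1$.

\begin{theorem}\label{Tmain}
Let $r=r(\F)>0$ and $N_*=\min\{N,1/r\}$. Then every solution of {\rm(\ref{sys})} satisfies
\begin{equation}\label{main}
\|x(n)\|\le(2/r)^{C\ln(2N_*)}\,e^{-r^3n/100}\,\|x(0)\|,\qquad n\ge0,
\end{equation}
with an absolute constant $C$. In particular, $\chi(\F)\le\exp(C\ln^2(2/r))$.
\end{theorem}

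Before the proof we record two consequences. The first is immediate, and says that a large peak is always a sign of nearby instability.

\begin{cor}
Every stable finite family satisfies
\[
r(\F)\le2\exp\bigl(-\sqrt{C^{-1}\ln\chi(\F)}\,\bigr).
\]
\end{cor}

Let $r_{\rm v}(\F)$ be the radius for time--varying errors, that is, the supremum of those $\varepsilon$ for which the infinite family $\{A_i+E:\ 1\le i\le M,\ \|E\|\le\varepsilon\}$ is stable.

\begin{cor}\label{Ctv}
If $r=r(\F)>0$, then
\[
\exp\bigl(-C\ln^2(2/r)\bigr)\le r_{\rm v}(\F)\le\min\{r,1/\chi(\F)\}.
\]
\end{cor}

\begin{proof}
Put $\nu=r^3/100$ and $\|x\|_*=\sup e^{\nu n}\|x(n)\|$, the supremum being over all $n$ and all solutions with $x(0)=x$. By (\ref{main}), $\|x\|\le\|x\|_*\le K\|x\|$ with $K=\exp(C\ln^2(2/r))$. Therefore $\|A_i+E\|_*\le e^{-\nu}+K\|E\|\le1$ if $\|E\|\le\nu/(2K)$. This gives the lower bound.

Clearly $r_{\rm v}\le r$. Let $\varepsilon<r_{\rm v}$, let $W$ be a product of the $A_i$, and choose a unit vector $x$ and a unit functional $\xi$ with $\xi Wx=\|W\|$. The matrix $\varepsilon x\xi$ is half the difference of $A_1+\varepsilon x\xi$ and $A_1-\varepsilon x\xi$. Hence $\varepsilon x\xi W$ has bounded powers, and its eigenvalue $\varepsilon\|W\|$ is at most $1$.
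\end{proof}

\subsection{Proof of Theorem \ref{Tmain}}

Three auxiliary assertions are needed. The first is a version, for real errors, of the classical bound for one matrix.

\begin{lemma}\label{Lone}
If $r(\{A\})>0$, then $\|A^n\|\le2/r(\{A\})$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Take $0<\varepsilon<r(\{A\})$, a real unit vector $x$ and a real unit functional $\xi$. Put $f(z)=\varepsilon\sum_{n\ge0}z^{n+1}\xi A^nx$. For $|z|<1$ and $-1\le t\le1$,
\[
0\ne\det\bigl(I-z(A+t\varepsilon x\xi)\bigr)=\det(I-zA)\,(1-tf(z)).
\]
So $f$ omits the rays $(-\infty,-1]$ and $[1,\infty)$. The function $2\omega/(1+\omega^2)$ maps the unit disc conformally onto their complement. Hence
\[
f=\frac{2\omega}{1+\omega^2}
=\frac1{2\ii}\left(\frac{1+\ii\omega}{1-\ii\omega}-\frac{1-\ii\omega}{1+\ii\omega}\right)
\]
for a holomorphic self--map $\omega$ of the disc with $\omega(0)=0$. Both fractions in parentheses have positive real part and equal $1$ at $0$. By Carath\'eodory's inequality their Taylor coefficients have modulus at most $2$. Thus $\varepsilon|\xi A^nx|\le2$.
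\end{proof}

Extend the norm to $\CC^N$ by $\|x\|=\max_t\|\re(e^{\ii t}x)\|$. Real matrices keep their norms, and $\|\re E\|,\|\im E\|\le\|E\|$ for complex $E$. Recall that the joint spectral radius of a finite family is $\rho=\lim_n\max\|W\|^{1/n}$, where $W$ runs over products of $n$ factors. By the Berger--Wang theorem \cite{BW}, it equals the supremum of $\rho(W)^{1/n}$ over all $n$ and all such $W$.

\begin{lemma}\label{Lcomplex}
Let $0<\varepsilon<r(\F)$, $\eta=\varepsilon^3/50$ and $B_i=e^\eta A_i$. Then $\|B_i\|\le1/\eta$, and
\begin{equation}\label{robust}
\rho(\{B_i+E_i\})\le e^{-\eta}\quad\text{for all complex $E_i$ with }\|E_i\|\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{Lone} gives $\|A_i\|\le2/\varepsilon$, and so the bound on $B_i$. Put $q=1+\varepsilon^2/4$. If the $F_i$ are real and $\|F_i\|\le\varepsilon/4$, then $\|q(A_i+F_i)-A_i\|\le\varepsilon$. Hence the family $\{q(A_i+F_i)\}$ is stable, and the trace of a product of $n$ factors $A_i+F_i$ has modulus at most $Nq^{-n}$.

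Let $\|E_i\|\le\eta$, $s=8\eta/\varepsilon$ and $F_i(t)=\re E_i+(t/s)\im E_i$. Then $\|F_i(t)\|\le\varepsilon/4$ on $[-1,1]$, and $F_i(\ii s)=E_i$. By Bernstein's lemma, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded at $\ii s$ by $(s+\sqrt{1+s^2})^n\le e^{sn}$. So every product $W$ of $n$ factors $A_i+E_i$ satisfies
\[
|\tr W|\le N(e^s/q)^n\le Ne^{-2\eta n},
\]
because $s=4\varepsilon^2/25$ and $\ln q\ge\varepsilon^2/5$. Applying this to the powers of $W$ gives $\rho(W)\le e^{-2\eta n}$. Thus $\rho(\{A_i+E_i\})\le e^{-2\eta}$. Since $B_i+E_i=e^\eta(A_i+e^{-\eta}E_i)$, this proves (\ref{robust}).
\end{proof}

The third lemma is the step that removes the dimension. For $\psi\in\CC^N\otimes\CC^n$ and a functional $\xi$ on $\CC^N$, write $\xi\psi=(\xi\otimes I)\psi\in\CC^n$, and put
\[
\|\psi\|=\max_{\|\xi\|\le1}|\xi\psi| .
\]
Then $\|A\otimes X\|\le\|A\|\,|X|$. If $\psi=\sum y_b\otimes v_b$ with orthonormal $v_b$, then $\|y_b\|\le\|\psi\|$.

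We also use Auerbach's lemma: a normed space of finite dimension has a basis of unit vectors whose coordinate functionals have norm $1$. With the Hahn--Banach theorem it gives a projection of norm at most $\dim F$ onto any subspace $F$. It also shows that, in such a basis of $\CC^N$, the operator norms $\|\cdot\|$ and $|\cdot|$ differ by a factor of at most $N$.

\begin{lemma}\label{Lkey}
Let $n\ge2$, $N\ge n^3$ and $0<\kappa\le1\le\Lambda$. Let $X_1,X_2$ be a $\gamma$--expanding pair of $n\times n$ matrices, and $X_0=I$. Let $L$ be a linear operator on $\CC^N\otimes\CC^n$ with $\|L\|\le\Lambda$. Suppose that
\[
L-\sum_{j=0}^2E_j\otimes X_j
\]
is invertible for all complex $E_j$ with $\|E_j\|\le\kappa$. Then
\[
\|L^{-1}\|\le\theta^{-p(n)-1},\qquad\text{where }\ \theta=\frac{\kappa\gamma}{2n^4\Lambda}.
\]
\end{lemma}

\begin{proof}
Put $p=p(n)$, and suppose that $\|\varphi_1\|=1$ and $\|L\varphi_1\|<\theta^{p+1}$. We shall complete $\varphi_1$ to a null vector of an admissible perturbation of $L$.

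Let $1=k_0<\dots<k_p=n$ be the sequence of Section 1 for $d=n$. Put $s(1)=0$, and $s(a)=s+1$ for $k_s<a\le k_{s+1}$. We construct, for $a=1,\dots,n$, tensors $\varphi_a$, functionals $\xi_a$ and orthonormal vectors $v_a\in\CC^n$ such that
\begin{gather}
\|\varphi_a\|=1,\qquad\|\xi_a\|\le n^2,\qquad\xi_a\varphi_b=\delta_{ab}v_a,\label{bi}\\
L\varphi_a\in\CC^N\otimes V_s^+\quad\text{if }s(a)=s+1,\label{res}
\end{gather}
where $V_s$ is the span of $v_1,\dots,v_{k_s}$. To start, choose a unit functional $\xi_1$ with $|\xi_1\varphi_1|=1$, and let $v_1=\xi_1\varphi_1$.

Suppose the construction is done for indices less than $a$, and let $s(a)=s+1$. There is a subspace $F\subset\CC^N$ of dimension at most $n(n-1)$ such that $\varphi_b\in F\otimes\CC^n$ for all $b<a$. Take a projection $\Pi$ onto $F$ with $\|\Pi\|\le n(n-1)$, and put
\[
H=\ker\Pi\cap\bigcap_{b<a}\ker\xi_b,\qquad U=\{v_1,\dots,v_{a-1}\}^\perp .
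\]
The codimension of $H$ is less than $n^2$. Since $N\ge n^3$,
\[
\dim(H\otimes U)>(N-n^2)(n-a+1)\ge N(n-a).
\]
As $\dim V_s^+=k_{s+1}\ge a$, condition (\ref{res}) amounts to at most $N(n-a)$ homogeneous linear equations. It therefore has a solution $\varphi_a\in H\otimes U$ of norm $1$. Choose a unit functional $\xi$ with $|\xi\varphi_a|=1$, and put $\xi_a=\xi(I-\Pi)$ and $v_a=\xi\varphi_a\in U$. Then (\ref{bi}) holds, and the construction continues.

Now let
\[
\psi=\sum_{a=1}^n\theta^{s(a)}\varphi_a .
\]
By (\ref{bi}), $\xi_b\psi=\theta^{s(b)}v_b$; in particular $\psi\ne0$. Any $\omega\in\CC^N\otimes V_s$ has the form $\sum_{b\le k_s}y_b\otimes v_b$. Taking $E=\sum_{b\le k_s}\theta^{-s(b)}y_b\xi_b$, we get
\begin{equation}\label{absorb}
\omega=(E\otimes I)\psi,\qquad\|E\|\le n^3\theta^{-s}\|\omega\| .
\end{equation}

Let $a\ge2$ and $s(a)=s+1$. By (\ref{res}) and (\ref{inv}),
\[
L\varphi_a=\sum_{j=0}^2(I\otimes X_j)\omega_j,\qquad
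\omega_j\in\CC^N\otimes V_s,\quad\|\omega_j\|\le\Lambda/\gamma .
\]
Hence (\ref{absorb}) gives
\[
\theta^{s+1}L\varphi_a=\sum_{j=0}^2(E_{aj}\otimes X_j)\psi,\qquad
\|E_{aj}\|\le n^3\theta\Lambda/\gamma=\frac{\kappa}{2n}.
\]
Since $V_p=\CC^n$, (\ref{absorb}) also gives $L\varphi_1=(E\otimes X_0)\psi$ with $\|E\|\le n^3\theta\le\kappa/(2n)$. Adding these $n$ relations yields $L\psi=\sum_j(E_j\otimes X_j)\psi$ with $\|E_j\|\le\kappa$. This contradicts the hypothesis.
\end{proof}

We can now prove Theorem \ref{Tmain}. Take $\varepsilon$, $\eta$ and $B_i$ as in Lemma \ref{Lcomplex}, and consider a product
\[
W=B_{i_{n-1}}\cdots B_{i_1},\qquad n\ge2 .
\]
If $N=1$, then $\|W\|\le1$. If $M=1$, then $\|W\|\le2/\eta$ by (\ref{robust}) and Lemma \ref{Lone}. In both cases (\ref{main}) follows as $\varepsilon\to r$. So assume $M,N\ge2$.

\medskip\noindent
\emph{Step 1: an estimate by the dimension.} We show that
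\begin{equation}\label{byN}
\|W\|\le(N/\eta)^{C\ln N}.
\end{equation}
In an Auerbach basis, $|B_j|\le N/\eta$. Apply Theorem \ref{Tpert} to $B_1,B_2$, with $\eta/N$ in place of $\eta$. The resulting matrices satisfy $\|G_j\|\le\eta$. For $|z|=1$ the family
\[
\{B_1+zG_1,\ B_2+zG_2,\ B_3,\dots,B_M\}
\]
is stable by (\ref{robust}), and it contains a $\gamma$--expanding pair with $\gamma=(\eta/N^2)^{61}$. Let $W(z)$ be its product with the indices $i_{n-1},\dots,i_1$. By Theorem \ref{Tqc}, $|W(z)|\le(3/\gamma)^{p(N)}$ on the unit circle. By the maximum principle the same holds for $W(0)=W$. Together with (\ref{pd}) this gives (\ref{byN}).

\medskip\noindent
\emph{Step 2: an estimate by the length.} We show that
\begin{equation}\label{byn}
\|W\|\le(n/\eta)^{C\ln n}.
\end{equation}
For $N<n^3$ this follows from (\ref{byN}). Let $N\ge n^3$. Record the switching sequence in the $n\times n$ matrices
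\[
P_i=\sum_{t<n,\ i_t=i}e_{t+1}e_t^T,\qquad i=1,\dots,M .
\]
They satisfy $|P_i|\le1$, and at most $n-1$ of them are nonzero. Apply Theorem \ref{Tpert} to $P_1,P_2$, with $\eta/(2n)$ in place of $\eta$. Put $X_i(z)=P_i+zG_i$, where $G_i=0$ for $i>2$. For $|z|=1$ the pair $X_1(z),X_2(z)$ is $\gamma$--expanding, now with $\gamma=(\eta/(2n^2))^{61}$.

Let $|z|\le1$. In the $\ell_1$ norm, $\sum_i|X_i(z)v|_1\le(1+\eta)|v|_1$. Suppose that $\|B_i'-B_i\|\le\eta$ for all $i$, and let $a_m$ be the largest norm of a product of $m$ factors $B_i'$. Then
\[
\Bigl\|\Bigl(\sum_iB_i'\otimes X_i(z)\Bigr)^m(x\otimes v)\Bigr\|\le a_m(1+\eta)^m\|x\|\,|v|_1 .
\]
The right side tends to zero by (\ref{robust}). Consequently
\begin{equation}\label{pencil}
I-\sum_iB_i'\otimes X_i(z)\quad\text{is invertible.}
\end{equation}
In particular, $L(z)=I-\sum_iB_i\otimes X_i(z)$ is invertible on the closed disc. Also $\|L(z)\|\le2n/\eta$.

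Let $\|E_0\|,\|E_1\|,\|E_2\|\le\eta^2/4$ and $E_i=0$ for $i>2$. Put $B_i'=(I-E_0)^{-1}(B_i+E_i)$. Then $\|B_i'-B_i\|\le2\|E_0B_i+E_i\|\le\eta$. With $X_0=I$,
\[
L(z)-\sum_{j=0}^2E_j\otimes X_j(z)
=\bigl((I-E_0)\otimes I\bigr)\Bigl(I-\sum_iB_i'\otimes X_i(z)\Bigr),
\]
and this operator is invertible by (\ref{pencil}). Lemma \ref{Lkey}, with $\kappa=\eta^2/4$ and $\Lambda=2n/\eta$, gives
\[
\|L(z)^{-1}\|\le(n/\eta)^{C\ln n}\qquad(|z|=1).
\]
By the maximum principle this also holds at $z=0$.

Take a unit vector $x_1$, and put $x_{t+1}=B_{i_t}x_t$ and $\psi=\sum_{t=1}^nx_t\otimes e_t$. Then $L(0)\psi=x_1\otimes e_1$. Hence $\|Wx_1\|=\|x_n\|\le\|\psi\|\le\|L(0)^{-1}\|$, which proves (\ref{byn}).

\medskip\noindent
\emph{Step 3: all lengths.} Put $u=\eta n$. Then $\ln n\le\ln(n/\eta)\le\ln(1+u)+2\ln(1/\eta)$, so (\ref{byn}) gives
\[
e^{-\eta(n-1)/2}\|W\|\le\exp\bigl(2C\ln^2(1+u)-u/2+1+8C\ln^2(1/\eta)\bigr).
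\]
The part of the exponent that involves $u$ is bounded above by an absolute constant. Using also (\ref{byN}) and $A_i=e^{-\eta}B_i$, we obtain for all solutions of (\ref{sys}) and all $n\ge0$
\[
\|x(n)\|\le\min\bigl\{(N/\eta)^{C\ln N},\ e^{C\ln^2(1/\eta)}\bigr\}\,e^{-\eta n/2}\|x(0)\| .
\]
Let $\varepsilon\to r$, so that $\eta\to r^3/50\ge(r/2)^6$. The first term of the minimum gives (\ref{main}) when $N\le1/r$, and the second gives it when $N>1/r$. This completes the proof. \qed

\section{Failure of the reciprocal law}\label{S3}

For one matrix $\chi\le2/r$, and for any family $\chi\le1/r_{\rm v}$. One might therefore expect that $\chi\le C/r$ in general. In this last section we show that this is false, even if the constant may depend on the dimension.

\begin{theorem}\label{Tlow}
For every integer $k\ge2$ there are a dimension $N$ and pairs $\F_\delta$ of real $N\times N$ matrices such that, in any fixed norm,
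\[
r(\F_\delta)\ge\kappa\,\delta^{2k},\qquad\chi(\F_\delta)\ge\kappa\,\delta^{-(3k-1)}
\]
for some $\kappa>0$ and all sufficiently small $\delta>0$. The first estimate also holds for complex errors.
\end{theorem}

Theorem \ref{Tmain} implies that $r(\F_\delta)\to0$ as $\delta\to0$. Given $0<\alpha<3/2$, choose $k$ with $2k\alpha<3k-1$. Then $\chi(\F_\delta)\,r(\F_\delta)^\alpha\to\infty$. By Corollary \ref{Ctv}, also $r_{\rm v}(\F_\delta)\le r(\F_\delta)^\alpha$ for small $\delta$.

The construction rests on a system whose response from an input $b$ to an output $c$ is unbounded, although small constant feedbacks from $c$ to $b$ do not increase its order of growth.

\begin{lemma}\label{Lpair}
For every $k\ge2$ there are real square matrices $D_1,D_2$, a nonzero column $b$ and a nonzero row $c$ with $cb=0$, and constants $\lambda_0,K>0$ with the following properties.

{\rm(a)} If $\lambda_1,\lambda_2\in\CC$ and $|\lambda_j|\le\lambda_0$, then every product of $n$ factors $D_j+\lambda_jbc$ has norm at most $K(n+1)^{k-1}$.

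{\rm(b)} For each $n\ge k$, some product $W$ of $n+2$ factors $D_j$ satisfies $cWb=\binom{n-1}{k-1}$.
\end{lemma}

\begin{proof}
We use three real polynomials $\pi_0,\pi_1,\pi_2$. Each is divisible by $(1-s)^k$ and has no terms of positive even degree. They are of the form
\[
\pi_0=1+O(s^3),\qquad\pi_1=s+O(s^3),\qquad\pi_2=s^3(1-s^2)^k,
\]
and the coefficients of degree at least $3$ in $\pi_0$ and $\pi_1$ have modulus at most $1/4$.

To obtain $\pi_1$, average $s(1-s^d)^k$ over sufficiently many even $d\ge2$, spaced so widely that these polynomials share only the monomial $s$. To obtain $\pi_0$, first find a polynomial $1+\sum_{i=1}^k\alpha_is^{2i-1}$ divisible by $(1-s)^k$; the conditions on the $\alpha_i$ form a nonsingular Vandermonde system. Then replace $s$ by $s^d$ and average over many widely spaced odd $d\ge3$.

Let $\ell$ be the largest of the three degrees. Let $Z$ be the space of polynomials $z=\sum_{i=0}^\ell z_is^i$, with the shift $(Sz)_i=z_{i+1}$. Let $J$ be the $k\times k$ matrix with ones on the diagonal and the first subdiagonal, and zeros elsewhere. On $\mathscr M=\R^k\times Z$ define
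\[
P(y,z)=(Jy,Sz),\qquad Q(y,z)=\bigl(0,\,S(z_0\pi_0+z_1\pi_1+y_k\pi_2)\bigr),
\]
and let $g=(e_1,0)$. The state space is $\R\times\mathscr M\times\mathscr M$, and
\begin{align*}
D_1(u,m^1,m^2)&=(0,\ Qm^1+Pm^2+ug,\ 0),\\
D_2(u,m^1,m^2)&=(0,\ 0,\ Pm^1+Qm^2+ug).
\end{align*}
Put $b=(1,0,0)$, and let $c(u,m^1,m^2)$ be the coordinate $z_1$ of $m^1+m^2$.

Consider a solution of $x(t+1)=(D_{j_t}+\lambda_{j_t}bc)x(t)$ with $\|x(0)\|\le1$ and $|\lambda_j|\le\lambda_0\le1$. For $t\ge1$, of the two components $m^1,m^2$ only the one with index $j_{t-1}$ can be nonzero. Denote it by $m(t)=(y(t),z(t))$. Both $P$ and $Q$ move $z_1$ to the place of $z_0$, so $u(t)=\lambda_{j_{t-1}}z_0(t)$. Call $t\ge1$ a \emph{repetition} if $j_t=j_{t-1}$. Then, for $t\ge1$,
\begin{equation}\label{rec}
m(t+1)=\lambda_{j_{t-1}}z_0(t)\,g+
\begin{cases}Qm(t)&\text{if $t$ is a repetition,}\\ Pm(t)&\text{otherwise.}\end{cases}
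\end{equation}
Up to and including the first repetition, $z(t)=S^{t-1}z(1)$. Since $S$ is nilpotent and $\|J^t\|=O(t^{k-1})$, on this interval $\|x(t)\|=O(t^{k-1})$.

Let $\tau$ be a repetition, let $\tau'\le\infty$ be the next one, and put
\[
j=j_\tau,\qquad f=z_0(\tau)\pi_0+z_1(\tau)\pi_1+y_k(\tau)\pi_2=\sum_if_is^i .
\]
Note that $f_0=z_0(\tau)$. For $\tau<t\le\tau'$, (\ref{rec}) gives
\[
z(t)=S^{t-\tau}f,\qquad
y(t)=\sum_{i=0}^{t-\tau-1}\lambda_{j_{\tau+i-1}}f_i\,J^{t-\tau-1-i}e_1 .
\]
Only $i=0$ and odd $i$ contribute to the sum. For all these $i$ we have $j_{\tau+i-1}=j$, because the regimes alternate between repetitions. So, once $t-\tau-1\ge\ell$,
\[
y(t)=\lambda_jJ^{t-\tau-1}f(J^{-1})e_1=0,
\]
since $(I-J^{-1})^k=0$. Hence, in the maximum norm, for $\tau<t\le\tau'$,
\[
|z(t)|_\infty\le|f|_\infty,\qquad|y(t)|_\infty\le K_1\lambda_0|f|_\infty,
\]
where $K_1$ depends only on $k$ and $\ell$.

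If $\tau'<\infty$, let $\tilde f$ be the polynomial attached to $\tau'$ in the same way. Its first two coefficients are $z_0(\tau')$ and $z_1(\tau')$. The others have modulus at most $(\frac12+2^kK_1\lambda_0)|f|_\infty$. Choose $\lambda_0$ with $2^kK_1\lambda_0\le\frac12$. Then $|\tilde f|_\infty\le|f|_\infty$. So after the first repetition $\tau_1$ the state remains $O(\tau_1^{k-1})$, uniformly in the switching sequence. This proves (a).

For (b), take $\lambda_1=\lambda_2=0$ and $x(0)=b$, and let $t=n$ be the only repetition. Then $m(n)=(J^{n-1}e_1,0)$, so $f=\binom{n-1}{k-1}\pi_2$ and $cx(n+2)=f_3=\binom{n-1}{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlow}]
Since $cb=0$, we can choose a basis in which $b=e_1$ and $c=e_N^T$. For $0<\delta\le1/k$ put
\[
R=\delta^{-k},\qquad T=\operatorname{diag}(R^{-1},1,\dots,1,R),\qquad A_j=(1-\delta)TD_jT^{-1},
\]
and $\F_\delta=\{A_1,A_2\}$. By Lemma \ref{Lpair}(b), some product of the $A_j$ has the entry $(1-\delta)^{n+2}R^2\binom{n-1}{k-1}$ in position $(N,1)$. The choice $n=\lceil1/\delta\rceil$ gives the estimate for $\chi$.

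Let $E_1,E_2$ be complex matrices with $\|E_j\|\le\kappa\delta^{2k}$. Passing to $T^{-1}E_jT$ multiplies the entry $(1,N)$ by $R^2$, and every other entry by at most $R$. Thus
\[
T^{-1}(A_j+E_j)T=(1-\delta)(D_j+\lambda_jbc)+F_j,
\]
where $|\lambda_j|\le K_2\kappa$ and $\|F_j\|\le K_2\kappa\delta^k$, with $K_2$ independent of $\delta$ and $\kappa$. Let $a_n$ be the largest norm of a product of $n$ factors $(1-\delta)(D_j+\lambda_jbc)$. If $K_2\kappa\le\lambda_0$, Lemma \ref{Lpair}(a) gives
\[
\Sigma=\sum_{n\ge0}a_n\le K\sum_{n\ge0}(n+1)^{k-1}(1-\delta)^n\le K_3\delta^{-k}.
\]
Expand a product of the matrices $T^{-1}(A_j+E_j)T$. The terms with exactly $m$ factors $F_j$ have total norm at most $\Sigma^{m+1}(K_2\kappa\delta^k)^m$. If $K_2K_3\kappa\le\frac12$, the product therefore has norm at most $2\Sigma$. Hence $\{A_1+E_1,A_2+E_2\}$ is stable, and the theorem follows.
\end{proof}

It remains open whether $\chi(\F)\le(2/r)^C$ holds with an absolute exponent $C$. By Theorem \ref{Tlow}, such an exponent cannot be less than $3/2$.

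\section*{Appendix. Proof of Theorem \ref{Tpert}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Put $\Lambda=d/\eta\ge2d\ge4$ and $\gamma=\Lambda^{-61}$. Choose all entries of $G_1$ and $G_2$ independently and uniformly in the complex disc of radius $1/\Lambda$. Then $|G_j|\le\eta$, and the matrices $X_j=P_j+zG_j$, $|z|=1$, satisfy $|X_j|\le\Lambda$.

Fix $k$ with $1\le k<d$. We estimate the probability that expansion fails for some $z$ and some subspace $V$ of dimension $k$. Put
\[
h=k^+-k-1,\qquad l=d-k-h\ge1 .
\]
Since $9h\le\min\{k,l+h\}$, we have $h\le k/9$ and $h\le l/8$. Therefore
\begin{equation}\label{count}
k(d-k)+lh=kl+h(k+l)\le\tfrac54kl .
\end{equation}

Suppose that expansion fails for $z$ and $V$. Then $T_V$ has at most $k+h$ singular values not smaller than $\gamma$. So there is an $l$--dimensional space of rows $\zeta$ such that $|\zeta X_jv|\le\gamma|\zeta|\,|v|$ for $v\in V$ and $j=0,1,2$. Let $\Pi$ be the orthogonal projection onto $V$, and put $\zeta'=\zeta-\zeta\Pi$. The case $j=0$ gives $|\zeta\Pi|\le\gamma|\zeta|$, so $|\zeta'|\ge|\zeta|/2$. Thus the rows $\zeta'$ form an $l$--dimensional space $V'$ that annihilates $V$, and
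\begin{equation}\label{small}
|\zeta'X_jv|\le4\Lambda\gamma|\zeta'|\,|v|\qquad(\zeta'\in V',\ v\in V,\ j=1,2).
\end{equation}

Any subspace has a basis matrix that consists of an identity block and of entries of modulus at most $1$: normalize by a minor of largest modulus and use Cramer's rule. So, after a permutation of coordinates, $V$ is spanned by the columns of $\binom{I_k}{S}$. The rows that annihilate $V$ are the combinations of the rows of $(-S\ \ I_{d-k})$. After a further permutation of the last $d-k$ coordinates, $V'$ is spanned by the rows of $(I_l\ \ S')(-S\ \ I_{d-k})$. Here $S$ is $(d-k)\times k$, $S'$ is $l\times h$, and their entries lie in the closed unit disc. By (\ref{small}), the entries of the $l\times k$ matrices
\begin{equation}\label{Zj}
Z_j=(I_l\ \ S')\,(-S\ \ I_{d-k})\,(P_j+zG_j)\binom{I_k}{S},\qquad j=1,2,
\end{equation}
have modulus at most $4\Lambda\gamma d^3\le\Lambda^4\gamma$.

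Fix a $\gamma$--net of the unit disc with at most $(\Lambda/\gamma)^2$ points, and a $\gamma$--net of the unit circle with at most $\Lambda/\gamma$ points. Round the entries of $S,S'$ and the number $z$ to these nets. Each of the four factors in (\ref{Zj}) has norm at most $\Lambda$ before and after rounding, and changes by at most $d\gamma$. So after rounding the entries of $Z_1$ and $Z_2$ have modulus at most
\[
\Lambda^4\gamma+4\Lambda^3d\gamma\le\Lambda^5\gamma .
\]

The permutation serves only to split the coordinates into groups of sizes $k$, $l$ and $h$. This can be done in at most $d^{k+h}\le\Lambda^{2kl}$ ways. By (\ref{count}), the number of rounded triples $(S,S',z)$ is at most
\[
(\Lambda/\gamma)^{5kl/2+1}\le(\Lambda/\gamma)^{7kl/2}.
\]

Fix a splitting and a rounded triple. Let $G_j'$ be the block of $G_j$ in rows $k+1,\dots,k+l$ and columns $1,\dots,k$. By (\ref{Zj}), the matrix $Z_j-zG_j'$ depends only on the other entries of $G_j$. Condition on those entries. Each of the $2kl$ independent entries of $G_1',G_2'$ must then fall in a prescribed disc of radius $\Lambda^5\gamma$. The probability of this is at most $(\Lambda^6\gamma)^{4kl}$.

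Hence expansion fails in dimension $k$ with probability at most
\[
\Lambda^{2kl}(\Lambda/\gamma)^{7kl/2}(\Lambda^6\gamma)^{4kl}
=(\Lambda^{59}\gamma)^{kl/2}=\Lambda^{-kl}\le1/\Lambda .
\]
The sum over $k$ is less than $d/\Lambda<1$. So some choice of $G_1,G_2$ gives a $\gamma$--expanding pair for every $z$ on the unit circle. \qed

\end{document}
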